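# Faithful on Every Coalition: Lower Bounds for Faith-Shap and a Stable Nonlinear Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Faith-Shap explains a game on $d$ features by the polynomial of degree $\ell$ that fits it best in a Shapley-weighted mean square. We ask how well an interaction index can fit *every* coalition, relative to the best surrogate of the same order. For fixed $\ell$, Faith-Shap loses a factor $\Theta(d^{\ell/2})$. We show that any index, linear or not, whose weighted error is within a factor $L$ of Faith-Shap's loses $\Omega((d/\ln 2L)^{\ell/2})$, and we match this bound for every $L$. The same tradeoff holds when $L$ measures sensitivity to mean-square perturbations of the game, so a constant loss costs exponential sensitivity. For uniformly small perturbations, however, the tradeoff almost disappears. We construct an index that satisfies symmetry, dummy and efficiency, loses only a factor $O(\ln d)$, and has sensitivity $O(\ln^2 d)$. Both results are cases of a tradeoff that we determine, up to logarithmic factors, for all $p$-norm perturbations with $p\ge2$.

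## 1 Introduction

An interaction index of order $\ell$ assigns a score to each set of at most $\ell$ features. Adding the scores of the subsets of a coalition gives a prediction of its value. Tsai, Yeh and Ravikumar [1] proposed that this prediction should be accurate for all coalitions, and formalized the requirement by weighted least squares. They showed that linearity, symmetry, dummy and efficiency then single out one weighting, the Shapley kernel, and one index, Faith-Shap.

A least-squares fit controls an average, while a reader of an explanation may ask about any particular coalition. The difference can be large. There is a game with values in $[-1,1]$ whose Faith-Shap scores predict a value of order $d^{\ell/2}$ for one coalition. One could minimize the largest error instead, as the nucleolus minimizes the largest excess. Extending such solution concepts to interactions is left as future work in [1]. But Faith-Shap satisfies the axioms and reacts mildly to changes in the game, and a replacement should keep both properties.

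In this work, we determine how far its worst-case faithfulness can be improved under these requirements. We first prove a lower bound that assumes no axiom except efficiency. It shows that a constant-factor guarantee on every coalition forces an exponential loss in the least-squares objective.

We then show that the Shapley kernel preserves the dummy axiom under non-quadratic losses. This lets us refine Faith-Shap by convex steps without giving up symmetry, dummy or efficiency. One step attains the lower bound for mean-square perturbations. Our main construction takes logarithmically many steps. It reduces the factor $d^{\ell/2}$ to $\ln d$, while remaining within a factor $O(\ln^2d)$ of Faith-Shap's stability against uniformly small perturbations.

## 2 Preliminaries

### 2.1 Notations

Throughout, $d\ge3$ and $1\le\ell<d$. The positive constants $c,C$, and those hidden in asymptotic notation, depend only on $\ell$. They may change from line to line.

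We identify a coalition $S\subseteq[d]$ with its indicator vector $x\in\{0,1\}^d$, and a game $v:2^{[d]}\to\mathbb R$ with a multilinear polynomial in $x$. Let $\mathcal P_\ell$ be the games of degree at most $\ell$. Let $\mathcal G$ be the games that vanish at $\emptyset$ and $[d]$, and put $\mathcal V=\mathcal P_\ell\cap\mathcal G$. The *admissible surrogates* of $v$ form the affine space
$$\mathcal A(v)=\{u\in\mathcal P_\ell: v-u\in\mathcal G\}.$$

We write $\mathbb P_t$ and $\mathbb E_t$ when each feature is present independently with probability $t$. For $0<|S|<d$, the Shapley kernel is
$$\mu(S)=\int_0^1t^{|S|-1}(1-t)^{d-|S|-1}\,dt .$$
For $r\in\mathcal G$ and $1\le p<\infty$, put
$$\|r\|_p^p=\sum_{0<|S|<d}\mu(S)|r(S)|^p=\int_0^1\frac{\mathbb E_t|r|^p}{t(1-t)}\,dt. \tag{1}$$
For any game, $\|r\|_\infty=\max_S|r(S)|$. The coalitions of size $k$ have total weight $d/(k(d-k))$, so the total weight lies between $1$ and $d$. Hölder's inequality gives
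$$\|r\|_q\le d^{1/q}\|r\|_p\qquad(r\in\mathcal G,\ q\le p\le\infty). \tag{2}$$

### 2.2 Definitions

An *index* is a map $\Phi$ from games to $\mathcal P_\ell$. The score of a set $T$ is the coefficient of $\prod_{i\in T}x_i$ in $\Phi v$. The index is *efficient* if $\Phi v\in\mathcal A(v)$ for all $v$.

**Definition 1 (Faithfulness ratio).** Let $\operatorname{opt}(v)=\min_{u\in\mathcal A(v)}\|v-u\|_\infty$. The ratio $K(\Phi)\in[1,\infty]$ of an efficient index is the least $K$ such that
$$\|v-\Phi v\|_\infty\le K\operatorname{opt}(v)\quad\text{for all }v,$$
and is $\infty$ if no finite $K$ works.

Minimizing over all of $\mathcal P_\ell$ would change $\operatorname{opt}(v)$ by at most a factor $2$, since the two endpoint errors can be corrected by an affine function of $|S|$. An index with finite ratio returns every game in $\mathcal P_\ell$ unchanged.

**Definition 2 (Stability).** For $p\in[2,\infty]$, an efficient index is *$(p,L)$-stable* if
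$$\|\Phi v-\Phi v'\|_2\le L\|v-v'\|_p\quad\text{whenever }v-v'\in\mathcal G.$$

The case $p=\infty$ covers rounding, or any other uniformly small error in the coalition values. Stability also controls the scores. By (1) and Parseval's identity under $\mathbb P_t$, the order-$\ell$ coefficients of any $w\in\mathcal V$ have Euclidean norm at most $C\|w\|_2$.

## 3 Background: Axioms and Linear Indices

An index is *linear* if $\Phi$ is a linear map, and *symmetric* if it commutes with permutations of the features. It satisfies *dummy* if $\Phi v$ does not depend on $x_i$ whenever $v$ does not. The Faith-Shap index
$$\Pi v=\operatorname*{arg\,min}_{u\in\mathcal A(v)}\|v-u\|_2$$
satisfies these three axioms and efficiency [1]. On $\mathcal G$, it is the orthogonal projection onto $\mathcal V$.

**Proposition 3.** Faith-Shap is $(2,1)$-stable, and is $(p,C)$-stable for every $p\in[2,\infty]$. Its ratio satisfies $K(\Pi)\le Cd^{\ell/2}$.

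A known result shows that no linear index has a ratio of smaller order. Defant, Galicer, Mansilla, Mastyło and Muro [7] proved that the least norm of a linear projection onto $\mathcal P_\ell$, as an operator for $\|\cdot\|_\infty$, is $\Theta(d^{\ell/2})$. A linear efficient index with ratio $K$ is such a projection. Its norm is at most $1+2K$, because $\operatorname{opt}(v)\le2\|v\|_\infty$. Hence $K\ge cd^{\ell/2}$.

Any substantial improvement must therefore give up linearity. The question is what else it must give up.

## 4 Uniformly Faithful Interaction Indices

For $p\in[2,\infty)$ and $L\ge1$, define
$$R(p,L)=\left(1+\frac{d}{p\ln(pL)}\right)^{\ell/2},\qquad R(\infty,L)=1 .$$

### 4.1 A Lower Bound for All Indices

**Theorem 4.** Let $p\in[2,\infty)$ and $L\ge1$. Suppose that an efficient index $\Phi$ satisfies either of the following:

1. $\Phi$ is $(p,L)$-stable.
2. $\|v-\Phi v\|_p\le L\min_{u\in\mathcal A(v)}\|v-u\|_p$ for all $v$.

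Then $K(\Phi)\ge c\,R(p,L)$. In particular, $K(\Pi)=\Theta(d^{\ell/2})$.

The hard game is a polynomial that has been set to zero on the rare coalitions where it is large. Under either hypothesis, the index must return nearly the original polynomial.

### 4.2 Refinements that Preserve the Axioms

For $p\in[2,\infty)$ and $\Lambda\ge2$, we use two convex losses on $\mathcal G$:
$$F_p(r)=\|r\|_p^2,\qquad F_{p,\Lambda}(r)=\min_{b\in\mathcal G}\left\{\|r-b\|_\infty^2+\Lambda^2\|b\|_p^2\right\}.$$
The second is a smoothed version of the squared maximum error.

**Definition 5 (Refinement).** Let $\Phi$ be an efficient index, $F$ one of these losses, and $\lambda>0$. The *$(F,\lambda)$-refinement* of $\Phi$ is the index
$$\Psi v=\operatorname*{arg\,min}_{u\in\mathcal A(v)}\left\{\lambda\|u-\Phi v\|_2^2+F(v-u)\right\}.$$

The objective is strongly convex, so its minimizer exists and is unique.

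**Proposition 6.** If $\Phi$ satisfies symmetry, dummy and efficiency, so does its refinement $\Psi$. Moreover, whenever $v-v'\in\mathcal G$,
$$\|\Psi v-\Psi v'\|_2^2\le\|\Phi v-\Phi v'\|_2^2+\frac{\kappa}{\lambda}\|v-v'\|_p^2, \tag{3}$$
where $\kappa=p$ for $F_p$, and $\kappa=p\Lambda^2$ for $F_{p,\Lambda}$.

The dummy axiom is where the Shapley kernel matters. Under this kernel, averaging out a feature is the same as letting it copy a uniformly random other feature, and copying does not raise the degree.

**Theorem 7 (One-step index).** The $(F_{p,\Lambda},1)$-refinement of Faith-Shap satisfies symmetry, dummy and efficiency. It is $(p,C\sqrt p\,\Lambda)$-stable, and its ratio is at most
$$C\left(1+\frac d{p\ln\Lambda}\right)^{\ell/2}.$$

### 4.3 The Multiscale Index

With $p=d$ and $\Lambda=2$, Theorem 7 and (2) give a constant ratio and sensitivity $O(\sqrt d)$ to uniformly small perturbations. Our main construction removes this polynomial factor.

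**Theorem 8 (Multiscale index).** For every $p\in[2,\infty]$ and every integer $s\ge1$, there is an index $\Psi$ that satisfies symmetry, dummy and efficiency, has
$$K(\Psi)\le Cs\,(1+d/p)^{\ell/2},$$
and is $(p,L)$-stable with
$$L=C s^{3/2}d^{1/(2s)}\sqrt{\ln d}.$$
In particular, $p=\infty$ and $s=\lceil\ln d\rceil$ give
$$\|v-\Psi v\|_\infty\le C\ln d\cdot\operatorname{opt}(v),\qquad \|\Psi v-\Psi v'\|_2\le C\ln^2d\cdot\|v-v'\|_\infty$$
for all games $v,v'$ with $v-v'\in\mathcal G$.

The index refines Faith-Shap $s$ times, with geometrically increasing exponents. By (3), a large exponent is harmless if the weight $\lambda$ is nearly as large. A large weight, however, permits only a short move.

Lemma 11 shows that a short move suffices. A polynomial with $p$-norm $1$ lies within $2$-norm distance about $p^{-1/2}$, up to logarithms, of a polynomial that is bounded on every coalition.

Combining the three theorems gives the tradeoff.

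**Corollary 9.** Let $K^*(p,L)$ be the infimum of the ratios of $(p,L)$-stable indices that satisfy symmetry, dummy and efficiency.

1. $K^*(p,L)=\Theta(R(p,L))$ if $p=2$ and $L\ge1$, and also if $p<\infty$ and $L\ge Cp$.
2. For all $p\in[2,\infty]$ and $L\ge C\ln^2d$,
$$cR(p,L)\le K^*(p,L)\le C(\ln d)^{1+\ell/2}R(p,L).$$
3. If stability is replaced by the requirement $\|v-\Phi v\|_2\le L\|v-\Pi v\|_2$ for all $v$, the best ratio is $\Theta(R(2,L))$ for every $L\ge1$.

## 5 Contrasting with Other Interaction Indices

Each index in the table satisfies symmetry, dummy and efficiency.

| Index | Linear | Ratio | Sensitivity for $p=\infty$ |
|---|---|---|---|
| Shapley–Taylor | yes | $\Omega(d^{\ell-1})$ | not studied here |
| Faith-Shap | yes | $\Theta(d^{\ell/2})$ | $O(1)$ |
| One-step, $p=d$, $\Lambda=2$ | no | $O(1)$ | $O(\sqrt d)$ |
| Multiscale, $s$ steps | no | $O(s)$ | $O(s^{3/2}d^{1/(2s)}\sqrt{\ln d})$ |
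| Multiscale, $s=\lceil\ln d\rceil$ | no | $O(\ln d)$ | $O(\ln^2d)$ |

**Comparison with Shapley–Taylor.** Let $\ell\ge2$, and let $v$ be the indicator of $|S|=\ell-1$, so that $\operatorname{opt}(v)\le1$. Below order $\ell$, the Shapley–Taylor index [6] returns the Möbius coefficients. These are $1$ at order $\ell-1$ and $0$ at lower orders. By symmetry and efficiency, each top score is $-\binom d{\ell-1}/\binom d\ell$. The prediction for a coalition of size $k$ is therefore
$$\binom k{\ell-1}\frac{d-k}{d-\ell+1},$$
which has order $d^{\ell-1}$ at $k=\lfloor d/2\rfloor$ for large $d$. For $\ell\ge3$, this gives a worst-case form of the advantage that [1] illustrates by examples.

**Comparison with Faith-Shap.** Our indices retain part of linearity. Both losses are even and homogeneous of degree two, so $\Psi(\alpha v+u)=\alpha\Psi v+u$ for all $\alpha\in\mathbb R$ and $u\in\mathcal P_\ell$. In particular, a perturbation that changes the endpoint values reduces to Definition 2 after subtracting an affine function of $|S|$.

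## 6 Related Work

**Cooperative game theory.** Charnes, Golany, Keane and Rousseau [2] studied least-squares and Chebyshev solutions, and obtained the Shapley value by least squares. Further least-squares values appear in [3, 4], and the nucleolus is due to Schmeidler [5]. Kumabe and Yoshida [11] construct Lipschitz approximate core allocations for certain optimization games. Our results concern arbitrary games and every fixed interaction order.

**Feature interactions in XAI.** Leverage-score sampling gives a least-squares fit within a factor $1+\varepsilon$ of optimal [8, 9]. The hard game in Theorem 4 depends only on $d,\ell,p,L$, so the bound also applies to any sampled output that meets such a guarantee. The lower bounds in [10] concern a different resource, the number of evaluations needed for exact values.

**Approximation theory and techniques.** The closest lower bound we know is the projection constant in [7]. Theorem 4 applies to nonlinear maps, and Theorem 8 shows that stable nonlinear maps can do far better than any projection. For general Lipschitz retractions and selections, see [12].

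Several of our tools are borrowed.

- Definition 5 is a proximal step, and $F_{p,\Lambda}$ is an envelope in the sense of Moreau [15].
- Repeated regularization with growing weights is used in private optimization [16], and gradually increasing $p$ is used in $\ell_p$ regression [17].
- The kernel identity in the proof of Proposition 6 underlies the proof of the dummy axiom in [1].
- Lemma 11 combines the block argument of Montgomery-Smith [18] with the use of Markov's inequality to bound sensitivity [19, 20]. It is related to junta approximation of bounded polynomials [21].

## 7 Conclusion

Up to constants, Faith-Shap has the best worst-case faithfulness of any index that is nearly optimal, or stable, in mean square. Stability against uniformly small perturbations allows an exponentially smaller ratio, with symmetry, dummy and efficiency intact.

Two limitations remain. We do not know whether a constant ratio and constant sensitivity can be achieved together for $p=\infty$. Our indices are also defined by convex programs over all coalitions, and we make no claim that they can be estimated from few evaluations.

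## Appendix A: Organization

Appendix B states the standard inequalities we use and proves two lemmas about low-degree games. Appendix C proves the propositions. Appendix D proves the theorems and the corollary.

## Appendix B: Auxiliary Theoretical Results

Put $I=[1/3,2/3]$. We use three standard facts.

**Hypercontractivity** [13, Chapter 10]. If $t\in I$ and $f$ has degree at most $n$ in independent Bernoulli$(t)$ variables, then $\mathbb Ef^4\le27^n(\mathbb Ef^2)^2$. The Paley–Zygmund and Hölder inequalities then give
$$\mathbb P\left(f^2\ge\tfrac12\mathbb Ef^2\right)\ge\tfrac14\,27^{-n},\qquad \mathbb E|f|\ge27^{-n/2}(\mathbb Ef^2)^{1/2}. \tag{4}$$

**Uniform smoothness** [14]. For $2\le p<\infty$,
$$\|r+h\|_p^2+\|r-h\|_p^2\le2\|r\|_p^2+2(p-1)\|h\|_p^2. \tag{5}$$

**Markov's inequality for polynomials.** A univariate polynomial $q$ of degree at most $\ell$ satisfies $|q'(0)|\le2\ell^2\max_{[0,1]}|q|$.

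Under $\mathbb P_t$, the functions $\chi_T=\prod_{i\in T}(x_i-t)/\sqrt{t(1-t)}$ form an orthonormal basis. For $t\in I$, they satisfy $\chi_T^2\le2^{|T|}$. Since $t(1-t)\le1/4$, equation (1) also gives
$$3\int_I\mathbb E_t|r|^p\,dt\le\|r\|_p^p\qquad(r\in\mathcal G). \tag{6}$$

**Lemma 10.** Let $p\in[2,\infty)$ and $\Lambda\ge2$. Suppose that $w\in\mathcal V$ can be written as $w=a+b$, with $a,b\in\mathcal G$, $\|a\|_\infty\le1$ and $\|b\|_p\le1/\Lambda$. Then
$$\|w\|_\infty\le C\left(1+\frac d{p\ln\Lambda}\right)^{\ell/2}.$$
In particular, taking $a=0$ and $\Lambda=2$ and rescaling,
$$\|w\|_\infty\le C(1+d/p)^{\ell/2}\|w\|_p\qquad(w\in\mathcal V). \tag{7}$$

*Proof.* By (6), some $t\in I$ has $\mathbb E_t|b|^p\le\Lambda^{-p}$. Put $k=\lceil p\ln\Lambda/(4\ell)\rceil$ and $n=k\ell$. Since $\ln27<4$, we have $27^n\le27^\ell\Lambda^p$. Therefore
$$\mathbb P_t(|w|>1+11^\ell)\le\mathbb P_t(|b|>11^\ell)\le121^{-\ell}\Lambda^{-p}<\tfrac14\,27^{-n}.$$

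The game $f=w^k$ has degree at most $n$. By (4), some coalition satisfies both $f^2\ge\frac12\mathbb E_tf^2$ and $|w|\le1+11^\ell$. Hence $\mathbb E_tf^2\le2(1+11^\ell)^{2k}$.

Expanding $f$ in the basis $\chi_T$ and applying Cauchy–Schwarz,
$$\|w\|_\infty^{2k}=\|f\|_\infty^2\le2^n\sum_{j\le n}\binom dj\,\mathbb E_tf^2\le\bigl(2e(1+d/n)\bigr)^n\,\mathbb E_tf^2 .$$
The last step uses $\sum_{j\le n}\binom dj\le\binom{d+n}n$. Taking $2k$-th roots and using $n\ge p\ln\Lambda/4$ proves the claim. ∎

The next lemma is the key to Theorem 8. Its first bound has no multiplicative constant, which allows it to be applied repeatedly.

**Lemma 11 (Bounded part and small part).** Let $w\in\mathcal V$, let $m\ge1$ be an integer, and let $m\le p<\infty$. There is $w'\in\mathcal V$ with
$$\|w'\|_\infty\le d^{m/p}\|w\|_p,\qquad\|w-w'\|_2^2\le\frac Cm\|w\|_p^2 .$$

*Proof.* Write $\Delta_iw=w|_{x_i=1}-w|_{x_i=0}$. For $B\subseteq[d]$, put
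$$q_B(t)=\sum_{i\in B}\mathbb E_t(\Delta_iw)^2,\qquad\sigma(B)=\int_0^1q_B(t)\,dt .$$
The set function $\sigma$ is additive. If $\hat w_t(T)$ denotes the coefficient of $\chi_T$ in $w$, then
$$t(1-t)\,q_B(t)=\sum_T|T\cap B|\,\hat w_t(T)^2. \tag{8}$$

*Step 1: a bound for disjoint blocks.* We claim that any disjoint sets $B_1,\dots,B_m$ satisfy
$$\sum_{j=1}^m\sqrt{\sigma(B_j)}\le D,\qquad\text{where }D=C\|w\|_p. \tag{9}$$

Choose $t$ uniformly from $I$, and then choose $x,y$ independently from $\mathbb P_t$. For $\xi\in\{0,1\}^m$, let $g(\xi)$ be the value of $w$ at the point that agrees with $y$ on the blocks with $\xi_j=1$, and with $x$ elsewhere.

For fixed $x,y$, the multilinear polynomial $g$ has degree at most $\ell$. It is bounded on $[0,1]^m$ by $G=\max_{\xi\in\{0,1\}^m}|g(\xi)|$. Put $Z_j=g(e_j)-g(0)$.

For $U\subseteq[m]$, the polynomial $\alpha\mapsto g(\alpha\mathbf 1_U)$ has derivative $\sum_{j\in U}Z_j$ at zero. Applying Markov's inequality with $U=\{j:Z_j>0\}$ and with its complement gives
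$$\sum_j|Z_j|\le4\ell^2G.$$
Given $t$, each $g(\xi)$ is distributed as $w$ under $\mathbb P_t$. So (6) and $m\le p$ give
$$\mathbb EG\le\Bigl(\sum_\xi\mathbb E|g(\xi)|^p\Bigr)^{1/p}\le2^{m/p}\|w\|_p\le2\|w\|_p .$$

In the other direction, (8) gives
$$\mathbb E[Z_j^2\mid t]=2\sum_{T\cap B_j\ne\emptyset}\hat w_t(T)^2\ge\frac2\ell\,t(1-t)\,q_{B_j}(t).$$
As a function of $(x,y)$, $Z_j$ has degree at most $\ell$. By (4),
$$\mathbb E|Z_j|\ge c\int_I\sqrt{q_{B_j}(t)}\,dt\ge c\sqrt{\sigma(B_j)} .$$
For the last inequality, consider the polynomials $q$ of degree at most $2\ell-2$ that are nonnegative on $[0,1]$ and have integral $1$ there. They form a compact set, on which $\int_I\sqrt q$ is continuous and positive. Summing over $j$ proves (9).

*Step 2: few features carry large weight.* Let $J=\{i:\sigma(\{i\})>D^2/m^2\}$. By (9), $|J|<m$.

Pack the other features into blocks, closing a block as soon as its weight exceeds $D^2/m^2$. Each closed block has weight at most $2D^2/m^2$, and by (9) fewer than $m$ blocks are closed. The leftover features have total weight at most $D^2/m^2$. Hence
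$$\sigma([d]\setminus J)\le2D^2/m. \tag{10}$$

*Step 3: symmetrization.* Let $w'$ be the average of $w$ over all permutations that fix $J$ pointwise. Then $w'\in\mathcal V$.

Under each $\mathbb P_t$, $w'$ is the conditional expectation of $w$ given $x_J$ and $\sum_ix_i$. It therefore approximates $w$ at least as well as the conditional expectation given $x_J$ alone. By (8),
$$\mathbb E_t(w-w')^2\le\sum_{T\not\subseteq J}\hat w_t(T)^2\le t(1-t)\,q_{[d]\setminus J}(t).$$
Together with (1) and (10), this gives $\|w-w'\|_2^2\le2D^2/m$.

Finally, let $O$ be an orbit of these permutations, consisting of coalitions of size $k$ with $0<k<d$. Its share of that layer is the probability that a uniform $k$-set has a prescribed pattern on $J$. Revealing the features of $J$ one at a time shows that this nonzero probability is at least $d^{-|J|}$. The layer has weight at least $1/d$, so $\mu(O)\ge d^{-m}$.

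On $O$, the game $w'$ equals the mean of $w$. Jensen's inequality gives $\mu(O)|w'|^p\le\|w\|_p^p$ there. Thus $\|w'\|_\infty\le d^{m/p}\|w\|_p$. ∎

## Appendix C: Proof of Propositions

### C.1 Proof of Proposition 3

Faith-Shap is $(2,1)$-stable because it is an orthogonal projection on $\mathcal G$.

For general $p$, let $r\in\mathcal G$ and $w=\Pi r$. The polynomial $t\mapsto\mathbb E_tw^2$ has degree at most $2\ell$ and vanishes at $0$ and $1$. So $q(t)=\mathbb E_tw^2/(t(1-t))$ is a polynomial of degree at most $2\ell-2$. It is nonnegative on $[0,1]$ and has integral $\|w\|_2^2$. By equivalence of norms in finite dimension, $q\le C\|w\|_2^2$ on $[0,1]$. Hence
$$\|w\|_1\le\int_0^1\sqrt{\frac{q(t)}{t(1-t)}}\,dt\le C\|w\|_2.$$
Hölder's inequality extends this to $\|w\|_{p'}\le C\|w\|_2$ for the conjugate exponent $p'\in[1,2]$ of $p$. Since $\|w\|_2^2=\langle w,r\rangle\le\|w\|_{p'}\|r\|_p$, we get $\|\Pi r\|_2\le C\|r\|_p$.

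Now let $u^*\in\mathcal A(v)$ attain $\operatorname{opt}(v)$. Since $\Pi v-u^*=\Pi(v-u^*)$,
$$\|\Pi v-u^*\|_2\le C\operatorname{opt}(v). \tag{11}$$
Applying (7) with $p=2$ gives $K(\Pi)\le Cd^{\ell/2}$. ∎

### C.2 Proof of Proposition 6

Efficiency holds by definition. Symmetry follows from uniqueness of the minimizer and permutation invariance of the norms.

**Dummy.** For a game $f$, define
$$(Q_if)(x)=\frac1{d-1}\sum_{j\ne i}f(x\text{ with }x_i\text{ replaced by }x_j).$$
The operator $Q_i$ preserves the two endpoint values, and increases neither the degree nor $\|\cdot\|_\infty$. Its output does not depend on $x_i$, and it fixes every game that does not depend on $x_i$.

Let $T\subseteq[d]\setminus\{i\}$ have size $k$, with $1\le k\le d-2$. Then
$$\frac{\mu(T\cup\{i\})}{\mu(T)+\mu(T\cup\{i\})}=\frac k{d-1}.$$
So on the pair $\{T,T\cup\{i\}\}$, the operator $Q_i$ replaces $f$ by its $\mu$-weighted mean. On the two remaining pairs, $Q_if=0$ for $f\in\mathcal G$.

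By Jensen's inequality, $Q_i$ does not increase any $\|\cdot\|_p$ on $\mathcal G$. Hence it does not increase $F_p$. Replacing $b$ by $Q_ib$ shows that it does not increase $F_{p,\Lambda}$ either.

Suppose that $v$ does not depend on $x_i$, and let $u=\Psi v$. Then $Q_i$ fixes $v$ and $\Phi v$. It follows that $Q_iu\in\mathcal A(v)$ has an objective value no larger than that of $u$. By uniqueness, $u=Q_iu$, so $u$ does not depend on $x_i$.

**Stability.** Both losses satisfy
$$F(r+h)+F(r-h)\le2F(r)+2\kappa\|h\|_p^2. \tag{12}$$
For $F_p$ this follows from (5). For $F_{p,\Lambda}$, take an optimal $b$ for $r$, use $b\pm h$ for $r\pm h$, and apply (5) to $b$.

Put $u=\Psi v$, $u'=\Psi v'$, $y=\Phi v$ and $y'=\Phi v'$. Since $\mathcal A(v)=\mathcal A(v')$, the midpoint $\bar u=(u+u')/2$ is feasible in both problems. Strong convexity at the first minimizer gives
$$\lambda\|\bar u-y\|_2^2+F(v-\bar u)\ge\lambda\|u-y\|_2^2+F(v-u)+\lambda\|\bar u-u\|_2^2 .$$
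Expanding the squares, this says
$$\lambda\langle u-u',u-y\rangle\le F(v-\bar u)-F(v-u).$$

Add the corresponding inequality for $v'$. With $r=(v+v')/2-\bar u$ and $h=(v-v')/2$, the sum is
$$\lambda\langle u-u',(u-u')-(y-y')\rangle\le F(r+h)+F(r-h)-F(v-u)-F(v'-u').$$
By convexity, $F(v-u)+F(v'-u')\ge2F(r)$. So by (12), the right side is at most $\frac\kappa2\|v-v'\|_p^2$. The left side is at least $\frac\lambda2\bigl(\|u-u'\|_2^2-\|y-y'\|_2^2\bigr)$. This proves (3). ∎

## Appendix D: Proof of Theorems

### D.1 Proof of Theorem 4

We may assume $K(\Phi)<\infty$. Put $n=\lfloor d/2\rfloor$ and $k=\lceil Bp\ln(pL)\rceil$, where $B\ge2\ell$ is a constant to be chosen, depending only on $\ell$. If $4k\ge n$, then $R(p,L)\le C$, and $K(\Phi)\ge1$ suffices. So assume $4k<n$.

**The game.** Define
$$z=\sum_{j=1}^n(x_{2j-1}-x_{2j}),\qquad\tau=2\sqrt{kn}<n,\qquad u=z^\ell,\qquad v=u\cdot\mathbf 1[|z|\le\tau].$$
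Then $u\in\mathcal V$, $v\in\mathcal G$ and $\operatorname{opt}(v)\le\|v\|_\infty\le\tau^\ell$.

Under $\mathbb P_t$, the summands of $z$ are independent and symmetric. All their positive even moments equal $2t(1-t)\le1$. Comparing term by term with a sum of $n$ independent signs,
$$\mathbb E_tz^{2k}\le2t(1-t)\,(2k-1)!!\,n^k\le2t(1-t)(kn)^k.$$
Thus $\|z\|_{2k}^{2k}\le2(kn)^k$. Since $2k\ge p\ell$,
$$\|u-v\|_p^p\le\tau^{p\ell-2k}\|z\|_{2k}^{2k}\le2\tau^{p\ell}4^{-k}. \tag{13}$$

**The index stays close to $u$.** Let $w=\Phi v-u\in\mathcal V$. Under the first hypothesis, $\Phi u=u$ gives $\|w\|_2\le L\|u-v\|_p$. Under the second, $u\in\mathcal A(v)$ gives $\|w\|_p\le2L\|u-v\|_p$. In either case, (7), (13) and $d\le3n$ give
$$\|w\|_\infty\le Cd^{\ell/2}L\,\tau^\ell4^{-k/p}\le Cn^\ell\,Lk^{\ell/2}4^{-k/p},$$
with $C$ independent of $B$.

Write $y=k/p\ge B\ln(pL)$. Since $y^{\ell/2}2^{-y}\le C$,
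$$Lk^{\ell/2}4^{-y}\le C(pL)^\ell\,2^{-y}\le C(pL)^{\ell-B\ln2}.$$
As $pL\ge2$, we can choose $B$ so that $\|w\|_\infty\le n^\ell/2$.

At the coalition $S=\{1,3,\dots,2n-1\}$ we have $z=n>\tau$. So $v(S)=0$, while $(\Phi v)(S)\ge n^\ell/2$. Therefore
$$K(\Phi)\ge\frac{n^\ell}{2\tau^\ell}=\frac12\left(\frac n{4k}\right)^{\ell/2}\ge cR(p,L).$$
The statement about $\Pi$ follows from the case $p=2$, $L=1$ and Proposition 3. ∎

### D.2 Proof of Theorem 7

The axioms and the stability bound follow from Propositions 3 and 6.

Let $u^*$ attain $\varepsilon=\operatorname{opt}(v)$, and let $u$ be the refined surrogate. Taking $b=0$ gives $F_{p,\Lambda}(v-u^*)\le\varepsilon^2$. By (11), the objective at $u^*$ is therefore at most $C\varepsilon^2$, and so $F_{p,\Lambda}(v-u)\le C\varepsilon^2$.

Hence $v-u=a+b$, with $\|a\|_\infty\le C\varepsilon$ and $\|b\|_p\le C\varepsilon/\Lambda$. If $\varepsilon=0$, then $u=v$. Otherwise, rescale and apply Lemma 10 to
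$$u^*-u=\bigl(a-(v-u^*)\bigr)+b.$$
This gives $\|u^*-u\|_\infty\le C\varepsilon\,(1+d/(p\ln\Lambda))^{\ell/2}$. The triangle inequality completes the proof. ∎

### D.3 Proof of Theorem 8

If $p>d$, use the index constructed for $p=d$. This suffices because $\|r\|_d\le2\|r\|_p$ by (2). So let $p\le d$, and put $\theta=2s\ln d\ge2$.

If $p\le\theta$, Theorem 7 with $\Lambda=2$ gives ratio at most $C(1+d/p)^{\ell/2}$ and sensitivity at most $C\sqrt\theta$, as required. We may therefore assume $\theta<p\le d$.

**Construction.** Define
$$p_j=\theta\,(p/\theta)^{j/s}\quad(0\le j\le s),\qquad\lambda_j=\frac{p_{j-1}}{s\theta}\quad(1\le j\le s).$$
Let $\Psi_0=\Pi$, let $\Psi_j$ be the $(F_{p_j},\lambda_j)$-refinement of $\Psi_{j-1}$, and set $\Psi=\Psi_s$. By Proposition 6, $\Psi$ satisfies symmetry, dummy and efficiency. Since $\theta\le p_j\le p$, inequality (2) gives
$$\|r\|_{p_j}\le e^{1/s}\min\{\|r\|_p,\|r\|_\infty\}\qquad(r\in\mathcal G). \tag{14}$$

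**Stability.** Each step has $p_j/\lambda_j\le s\theta d^{1/s}$. Summing (3) over the steps, and using Proposition 3 and (14),
$$\|\Psi v-\Psi v'\|_2^2\le\bigl(C+e^2s^2\theta d^{1/s}\bigr)\|v-v'\|_p^2\le Cs^3d^{1/s}\ln d\;\|v-v'\|_p^2 .$$

**Faithfulness.** Let $u^*$ attain $\varepsilon=\operatorname{opt}(v)$. Put $u_j=\Psi_jv$ and $A_j=\|u_j-u^*\|_{p_j}$. By (14),
$$A_j\le\|v-u_j\|_{p_j}+e^{1/s}\varepsilon. \tag{15}$$

In the first step, compare $u_1$ with $u^*$. Since $\lambda_1\le1$, inequalities (11) and (14) bound the objective at $u^*$ by $C\varepsilon^2$. Hence $A_1\le C\varepsilon$.

For $j\ge2$, put $m=\lfloor p_{j-1}/\theta\rfloor$. Then
$$1\le m\le p_{j-1},\qquad\lambda_j\le2m/s,\qquad d^{m/p_{j-1}}\le e^{1/s}.$$
Apply Lemma 11 to $u_{j-1}-u^*$ with exponent $p_{j-1}$. It gives $w'\in\mathcal V$ such that $\tilde u=u^*+w'\in\mathcal A(v)$ satisfies
$$\|v-\tilde u\|_\infty\le\varepsilon+e^{1/s}A_{j-1},\qquad\|\tilde u-u_{j-1}\|_2^2\le\frac CmA_{j-1}^2 .$$

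Compare $u_j$ with $\tilde u$ in the $j$-th objective, and use (14):
$$\|v-u_j\|_{p_j}^2\le\lambda_j\|\tilde u-u_{j-1}\|_2^2+\|v-\tilde u\|_{p_j}^2\le\left(\frac{C}s+e^{4/s}\right)(A_{j-1}+\varepsilon)^2 .$$
The factor in parentheses is at most $e^{(C+4)/s}$. Together with (15), this gives
$$A_j\le e^{C/s}(A_{j-1}+2\varepsilon),$$
with the same constant for every $j$. Iterating at most $s$ times yields $A_s\le e^C(A_1+2s\varepsilon)\le Cs\varepsilon$.

Finally, $p_s=p$, so (7) gives
$$\|v-\Psi v\|_\infty\le\varepsilon+C(1+d/p)^{\ell/2}A_s\le Cs\,(1+d/p)^{\ell/2}\varepsilon .\qquad∎$$

### D.4 Proof of Corollary 9

The lower bounds are Theorem 4, together with $K\ge1$ when $p=\infty$.

*Part 1.* Let $C_0\ge2$ bound the stability constant in Theorem 7. If $L\ge C_0^2p$, take $\Lambda=L/(C_0\sqrt p)$. Then $\Lambda\ge\sqrt L\ge2$ and $\ln\Lambda\ge\frac14\ln(pL)$, so Theorem 7 gives ratio at most $CR(p,L)$. If $p=2$ and $1\le L<2C_0^2$, Faith-Shap suffices by Proposition 3.

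*Part 2.* When part 1 does not apply, use Theorem 8 with $s=\lceil\ln d\rceil$. If $p>d$, the ratio is at most $C\ln d$. If $p\le d$ and $L<C_0^2p$, then $\ln(pL)\le C\ln d$, and hence $(1+d/p)^{\ell/2}\le C(\ln d)^{\ell/2}R(p,L)$.

*Part 3.* For $L\le2$, use Faith-Shap. For $L>2$, take the $(2,L-1)$-stable index $\Phi$ from part 1. It fixes $\Pi v$, so
$$\|v-\Phi v\|_2\le\|v-\Pi v\|_2+\|\Phi(\Pi v)-\Phi v\|_2\le L\|v-\Pi v\|_2 .$$
Its ratio is at most $CR(2,L-1)\le CR(2,L)$. ∎
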